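# An Elementary Proof of the Reduction of the Affine Approximate Linear Program for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine value function approximations for network revenue management lead to a linear program with exponentially many constraints. Tong and Topaloglu showed that this program is equivalent to one of polynomial size when demands are independent and each itinerary uses at most one seat on each flight leg. The existing proofs that we know of combine linear programming duality with the integrality of a polytope. In this paper, we prove the same theorem, under the same assumptions, without using either. Each flight leg divides the decrease in its bid price among the itineraries, and we choose the division that minimizes a sum of squares. One exchange step shows that this division gives the variables of the reduced program. The only outside fact in the proof is that a continuous function attains its minimum on a nonempty compact set.

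## 1 Introduction

A bid price policy puts a value on the seats of each flight leg and sells an itinerary when its fare covers the value of the seats that it needs. Adelman (2007) computes time-dependent bid prices by restricting the linear programming form of the dynamic program to affine value functions. The resulting approximate linear program has few variables, but it has a constraint for every time period, state and decision.

Tong and Topaloglu (2014) show that this program can be replaced by an equivalent one of polynomial size. Their theorem holds on any airline network, as long as demands are independent and there are no group reservations. Their proof starts from the integer program that finds the most violated constraint in a time period. They relax this program, take the dual and identify the dual as a minimum-cost network flow problem. The integrality theorem for network flows then connects the integer program to its relaxation, and strong duality connects the relaxation to the reduced program.

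In this paper, we connect the integer program to the reduced program directly. First, an algebraic identity bounds one by the other. Second, minimizing a sum of squares produces a solution to each for which the bound is tight. The argument needs no relaxation, flow network, extreme points or duality theorem, and it takes three paragraphs. The absence of an integrality gap, which earlier proofs have to establish beforehand, comes out as a consequence. The statements that we prove are those of Tong and Topaloglu (2014), and our contribution is the proof.

There are several related arguments in the literature. Vossen and Zhang (2012, 2015) give an alternative proof of the reduction. They pass to the dual of the approximate linear program and aggregate its variables, and the later paper develops this approach through the Dantzig–Wolfe principle. This route extends to other approximations and demand models. However, it needs duality, and undoing the aggregation requires each fractional state and decision pair to be a mixture of integer ones. Proving integrality differently, for example by rounding with a common random threshold as in Bertsimas, Teo and Vohra (1999), would still leave the duality step in both existing routes. Our proof is simpler in that one exchange step replaces both ingredients. Kunnumkal and Talluri (2016) obtain a related reduction for piecewise linear approximations by finding Lagrange multipliers that coordinate the decisions of the flight legs.

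The device that we use is classical in other settings. With unit capacities and nonnegative data, the constraint generation problem is the selection problem of Rhys (1970) and Balinski (1970), who solve it by network flows. Reading an optimal set off the minimizer of a sum of squares goes back at least to Fujishige (1980); see Harb, Quanrud and Chekuri (2023) for a recent account. Similar balancing arguments appear in Hajek (1990) and Devanur, Papadimitriou, Saberi and Vazirani (2008). We borrow this idea, but we do not use any result from these papers. We are not aware of an earlier use of it for the present reduction.

Sections 2 and 3 set up the model and the approximate linear program. Section 4 gives the exchange argument, and Section 5 sums over the time periods to obtain the reduction. Section 6 interprets the construction, and Section 7 concludes.

## 2 Problem Formulation

Let $\mathcal L$ and $\mathcal J$ be finite nonempty sets of flight legs and itineraries, and let $\mathcal T=\{1,\ldots,\tau\}$ be the selling horizon. Sums over $i$, $j$ and $t$ range over these three sets, respectively. Leg $i$ starts with $c_i\in\{0,1,2,\ldots\}$ seats. A sale of itinerary $j$ earns $f_j$ and takes $a_{ij}\in\{0,1\}$ seats from leg $i$. The request in period $t$ is for itinerary $j$ with probability $p_{jt}$, independently of the other periods and of which itineraries are open, where $\sum_j p_{jt}=1$. We place no restriction on the topology of the network, and we write $z^+=\max\{z,0\}$.

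A state $x$ lists the remaining seats, and a decision $u$ indicates the open itineraries. The feasible pairs form the set

$$
\mathcal F=\Big\{(x,u)\in\mathbb Z^{\mathcal L}\times\{0,1\}^{\mathcal J}\;:\;a_{ij}\,u_j\le x_i\le c_i\quad\forall\, i\in\mathcal L,\ j\in\mathcal J\Big\}.
$$

With $a_j=(a_{ij}:i\in\mathcal L)$ and $V_{\tau+1}=0$, the value functions satisfy

$$
V_t(x)=\max_{u\,:\,(x,u)\in\mathcal F}\ \sum_j p_{jt}\Big\{f_j\,u_j+V_{t+1}(x-u_j\,a_j)\Big\}. \tag{1}
$$

## 3 Approximate Linear Program

Adelman (2007) substitutes $\theta_t+\sum_i v_{it}\,x_i$ for $V_t(x)$ and requires the left side of (1) to be at least the right side. The best resulting upper bound on the expected revenue is

$$
\begin{aligned}
\min\quad&\theta_1+\sum_i c_i\,v_{i1}\\
\text{subject to}\quad&\theta_t+\sum_i v_{it}\,x_i\ \ge\ \sum_j p_{jt}\Big\{f_j\,u_j+\theta_{t+1}+\sum_i v_{i,t+1}\,(x_i-a_{ij}\,u_j)\Big\}\\
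&\hspace{18em}\forall\,(x,u)\in\mathcal F,\ t\in\mathcal T.
\end{aligned}\tag{2}
$$

The variables $\theta_t$ and $v_{it}$ are free, and $\theta_{\tau+1}=v_{i,\tau+1}=0$ throughout the paper. For given bid prices $v$, we set

$$
r_{jt}=p_{jt}\Big\{f_j-\sum_i a_{ij}\,v_{i,t+1}\Big\},\qquad d_{it}=v_{it}-v_{i,t+1}. \tag{3}
$$

Because the request probabilities add up to one, the constraints of problem (2) for period $t$ say that

$$
\theta_t-\theta_{t+1}\ \ge\ \max_{(x,u)\in\mathcal F}\Big\{\sum_j r_{jt}\,u_j-\sum_i d_{it}\,x_i\Big\}. \tag{4}
$$

The maximization on the right side is the constraint generation problem.

## 4 Constraint Generation

In this section, we fix a time period and drop its index. For an array $\beta=(\beta_{ij})$, we call $m_j(\beta)=r_j-\sum_i a_{ij}\,\beta_{ij}$ the *margin* of itinerary $j$. We compare the constraint generation problem with the linear program

$$
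\begin{aligned}
\min\quad&\sum_i c_i\,\alpha_i+\sum_j\gamma_j\\
\text{subject to}\quad&\alpha_i=\sum_j\beta_{ij}-d_i&&\forall\, i\in\mathcal L\\
&\gamma_j\ge m_j(\beta)&&\forall\, j\in\mathcal J\\
&\alpha,\ \beta,\ \gamma\ge0.
\end{aligned}\tag{5}
$$

**Proposition 1** *Let $a_{ij}\in\{0,1\}$ and let the capacities be nonnegative integers. For all $r\in\mathbb R^{\mathcal J}$ and $d\in\mathbb R^{\mathcal L}$, the minimum in problem* (5) *is attained and equals $\max_{(x,u)\in\mathcal F}\{\sum_j r_j\,u_j-\sum_i d_i\,x_i\}$.*

**Proof** Take any $(x,u)\in\mathcal F$ and any feasible $(\alpha,\beta,\gamma)$. Substituting $r_j=m_j(\beta)+\sum_i a_{ij}\,\beta_{ij}$ and $d_i=\sum_j\beta_{ij}-\alpha_i$ gives

$$
\begin{aligned}
\sum_j r_j\,u_j-\sum_i d_i\,x_i&=\sum_i\alpha_i\,x_i+\sum_j m_j(\beta)\,u_j-\sum_{i,j}\beta_{ij}\,(x_i-a_{ij}\,u_j)\\
&\le\sum_i c_i\,\alpha_i+\sum_j\gamma_j,
\end{aligned}\tag{6}
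$$

since $\alpha_i\,x_i\le c_i\,\alpha_i$, $m_j(\beta)\,u_j\le\gamma_j$ and $\beta_{ij}\,(x_i-a_{ij}\,u_j)\ge0$. It is enough to find feasible choices that make these three inequalities tight.

Consider the arrays $\beta\ge0$ with $\sum_j\beta_{ij}=d_i^+$ when $c_i\ge1$, and with $\beta_{ij}=|d_i|+|r_j|$ for all $j$ when $c_i=0$. They form a nonempty compact set, so one of them minimizes

$$
\Phi(\beta)=\sum_j\big(m_j(\beta)^+\big)^2.
$$

Fix such a minimizer, write $m_j=m_j(\beta)$ and set

$$
\alpha_i=\sum_j\beta_{ij}-d_i,\qquad\gamma_j=m_j^+,\qquad u_j=\mathbf 1(m_j>0),\qquad
x_i=\begin{cases}c_i&\text{if }\alpha_i>0\\ \max_j a_{ij}\,u_j&\text{otherwise.}\end{cases}
$$

Then $(\alpha,\beta,\gamma)$ is feasible to problem (5). An itinerary $j$ that uses a leg with $c_i=0$ has $m_j\le r_j-\beta_{ij}\le0$ and hence $u_j=0$, so we also have $(x,u)\in\mathcal F$. By construction, $\alpha_i\,x_i=c_i\,\alpha_i$ and $m_j\,u_j=\gamma_j$.

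It remains to rule out $\beta_{ik}\,(x_i-a_{ik}\,u_k)>0$ for a leg $i$ and an itinerary $k$. In that case, $c_i\ge x_i\ge1$, so $d_i^+\ge\beta_{ik}>0$ and $\alpha_i=d_i^+-d_i=0$. By the definition of $x_i$, some itinerary $j$ has $a_{ij}\,u_j=1$, whereas $a_{ik}\,u_k=0$. Move an amount $\epsilon$ from $\beta_{ik}$ to $\beta_{ij}$, where $0<\epsilon<\min\{\beta_{ik},m_j\}$. The array stays in our compact set, and only terms $j$ and $k$ of $\Phi$ can change. Term $j$ falls from $m_j^2$ to $(m_j-\epsilon)^2$. Term $k$ rises by at most $\epsilon^2$, because $a_{ik}=0$ or $m_k\le0$. Thus, $\Phi$ changes by at most

$$
(m_j-\epsilon)^2-m_j^2+\epsilon^2=-2\,\epsilon\,(m_j-\epsilon)<0,
$$

which contradicts the choice of $\beta$. □

Inequality (6) also holds for fractional pairs that satisfy $0\le u_j\le1$ and $a_{ij}\,u_j\le x_i\le c_i$. The integer pair in the proof attains this bound, so it is optimal among the fractional pairs too. Hence the constraint generation problem has no integrality gap, which is the conclusion that Tong and Topaloglu (2014) draw from their network flow formulation. We do not need this fact below.

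## 5 Reducing the Number of Constraints

The next proposition is the main theorem of Tong and Topaloglu (2014), stated there as Proposition 2. Our problems (2) and (7) are their problems (3) and (10).

**Proposition 2** *For the model in Section 2, problem* (2) *has the same optimal objective value as*

$$
\begin{aligned}
\min\quad&\sum_t\Big\{\sum_i c_i\,\alpha_{it}+\sum_j\gamma_{jt}\Big\}+\sum_i c_i\,v_{i1}\\
\text{subject to}\quad&\alpha_{it}-\sum_j\beta_{ijt}=v_{i,t+1}-v_{it}&&\forall\, i\in\mathcal L,\ t\in\mathcal T\\
&\sum_i a_{ij}\,\beta_{ijt}+\gamma_{jt}\ge p_{jt}\Big\{f_j-\sum_i a_{ij}\,v_{i,t+1}\Big\}&&\forall\, j\in\mathcal J,\ t\in\mathcal T\\
&\alpha,\ \beta,\ \gamma\ge0,\quad v\text{ free}.
\end{aligned}\tag{7}
$$

*Moreover, from an optimal solution to either problem, we can construct an optimal solution to the other with the same bid prices $v$.*

**Proof** For fixed $v$, the constraints of problem (7) for period $t$ are those of problem (5) with the data in (3).

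If $(\alpha,\beta,\gamma,v)$ is feasible to problem (7), then we set $\theta_t=\sum_{s=t}^{\tau}\{\sum_i c_i\,\alpha_{is}+\sum_j\gamma_{js}\}$. Inequality (6) gives (4), so $(\theta,v)$ is feasible to problem (2) with the same objective value.

If $(\theta,v)$ is feasible to problem (2), then we take a minimizer of problem (5) in each period. Proposition 1 and (4) give $\sum_i c_i\,\alpha_{it}+\sum_j\gamma_{jt}\le\theta_t-\theta_{t+1}$. The right sides add up to $\theta_1$, so $(\alpha,\beta,\gamma,v)$ is feasible to problem (7) with no larger objective value.

Neither construction increases the objective value. Therefore, the optimal values agree, and both constructions take optimal solutions to optimal solutions. □

Any minimizer of the linear program (5) works in the second construction. The sum of squares is only a device for the proof, and converting solutions does not require solving a quadratic program.

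## 6 Practical Interpretation

The proof of Proposition 1 can be read as cost sharing. Suppose that leg $i$ has positive capacity and its bid price falls by $d_i>0$ during the period. Holding one seat on this leg then costs $d_i$, and that seat is enough for all the itineraries that use the leg. The leg recovers its cost by charging $\beta_{ij}$ to itinerary $j$, and we open the itineraries whose margins stay positive. The exchange step shows that a leg needed by an open itinerary charges only open itineraries that use it. As a result, the open itineraries pay exactly for the seats that are held for them.

A small example shows why we square the margins. Take one leg with $c_1=d_1=1$ and two itineraries that use it, with $r_1=r_2=1$. Every division of the cost gives the same sum of positive margins. The division $(1,0)$ opens only the second itinerary, which yields the suboptimal value $1-1=0$ in the constraint generation problem. The sum of squares selects $(\tfrac12,\tfrac12)$, which opens both itineraries and yields the optimal value $2-1=1$.

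For computation, Tong and Topaloglu (2014) work with the dual of problem (7). With multipliers $w_{it}$ and $y_{jt}$ for the two families of constraints, this dual is

$$
\begin{aligned}
\max\quad&\sum_t\sum_j p_{jt}\,f_j\,y_{jt}\\
\text{subject to}\quad&w_{i1}=c_i&&\forall\, i\in\mathcal L\\
&w_{i,t+1}=w_{it}-\sum_j p_{jt}\,a_{ij}\,y_{jt}&&\forall\, i\in\mathcal L,\ t\in\mathcal T\setminus\{\tau\}\\
&a_{ij}\,y_{jt}\le w_{it},\quad0\le y_{jt}\le1&&\forall\, i\in\mathcal L,\ j\in\mathcal J,\ t\in\mathcal T.
\end{aligned}\tag{8}
$$

The variables $\alpha_{it}$ also contribute the constraints $w_{it}\le c_i$, but these follow from the others. Problem (8) is the deterministic approximation of Kunnumkal and Topaloglu (2010). It is feasible with $y=0$, and its objective is bounded. A linear program with a finite optimal value shares that value with its dual, so Proposition 2 implies that problems (2), (7) and (8) all have the same optimal value. This passage from problem (7) to its own dual is our only use of the duality theorem, and Propositions 1 and 2 do not depend on it.

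## 7 Conclusions

We proved the reduction of the affine approximate linear program by using one identity, one exchange step and a telescoping sum. The proof covers the full setting of Tong and Topaloglu (2014), with arbitrary networks, arbitrary nonnegative integer capacities and no sign or monotonicity restrictions on the bid prices. As in the original theorem, each itinerary uses at most one seat on a leg. We use this assumption when we let a single seat support all the open itineraries on that leg, and we make no claim about group reservations or customer choice models.
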